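\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{Noise recovery for multivariate L\'evy-driven CARMA processes: arbitrary sampling grids, exact rates and heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferrazzano and Fuchs showed that the rescaled innovations of a univariate finite-variance CARMA process, sampled on a fine equidistant grid, recover the driving L\'evy process exactly when the model is invertible. We extend this theorem to multivariate models and arbitrary grids, and we determine its rate. On every grid of mesh $\Delta$ the mean squared error is $O(\Delta^\gamma)$, where $\gamma$ is computed from the zeroes of the transfer function. On equidistant grids no linear estimator has a better rate, and every rational $\gamma\in(0,1]$ occurs. If there are no zeroes on the imaginary axis, a logarithmic moment can replace the finite variance. For such models we show in the second part that suitable non-equidistant grids always attain the exponent one, and we find the asymptotic constant of the error in the univariate case.
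\end{abstract}

\noindent\emph{Keywords:} multivariate CARMA process, noise recovery, high-frequency data, irregular sampling, optimal rate, infinite variance.

\section{Introduction}

Continuous-time autoregressive moving average (CARMA) processes are the moving averages
\[
Y_t=\int_{-\infty}^t g(t-s)\,dL_s,\quad t\in\R,
\]
of a L\'evy process $L$ whose kernel $g$ has a rational Laplace transform (see \cite{B01}, and \cite{MS07} for the multivariate case). The kernel describes the serial dependence, whereas jumps and tails come from $L$. To choose or test a model for $L$, one would like to reconstruct it from samples of $Y$.

Ferrazzano and Fuchs \cite[Theorem 3.2]{FF} proved the following. Let $Y$ be a causal univariate CARMA process with $\E L_1=0$ and $\E L_1^2=1$, whose moving average polynomial has no zero on the imaginary axis. Let $Z_j$ be the innovations of $\{Y_{j\Delta}\}_{j\in\Z}$ and $\sigma_\Delta^2$ their variance. Then
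\begin{equation}\label{eq:FF}
\frac{\sqrt\Delta}{\sigma_\Delta}\sum_{j=1}^{\lfloor t/\Delta\rfloor}Z_j\overset{L^2}{\longrightarrow}L_t\quad\text{as }\Delta\downarrow0,\quad t>0,
\end{equation}
if and only if all those zeroes have negative real parts. Their proof gives no rate. It rests on an expansion, from \cite{BFK}, of the spectral factor of the sampled process. Kevei \cite{K18} obtained the leading term of a multivariate analogue and pointed out that matrix spectral factorisation obstructs the higher-order terms.

In this paper we avoid that expansion and prove a recovery theorem for observations and noise of any dimensions, for all sampling grids, and with zeroes on the imaginary axis allowed. Our main result is the exact rate. The mean squared error is $O(\Delta^\gamma)$ on all grids of mesh $\Delta$, for an explicit $\gamma\in(0,1]$. On equidistant grids there is a matching lower bound for all linear estimators, and for all estimators if $L$ has a non-singular Gaussian part. In the setting of \cite{FF} one always has $\gamma=1$. Already for bivariate models with no finite zero, $\gamma$ can be any rational number in $(0,1]$.

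When there are no zeroes on the imaginary axis we obtain three further results. First, recovery holds in probability as soon as $\E\log^+|L_1|<\infty$, which in the univariate case is the condition for $Y$ to exist \cite{BL09}. Second, equidistant sampling is suboptimal whenever $\gamma<1$: with $n$ observations per unit of time it gives the error $n^{-\gamma}$, whereas the best grids give $n^{-1}$. Third, we compute the asymptotic constant of the error in \eqref{eq:FF}. As in \cite{FF}, the filter coefficients are treated as known. We do not study their estimation.

The paper is organised as follows. Section~\ref{sec:prelim} introduces the model and the estimator. Section~\ref{sec:recovery} defines $\gamma$, states the recovery theorems and gives examples. Section~\ref{sec:error} treats the choice of the grid and the univariate constant. The appendix contains the proofs of Theorems~\ref{thm:main} and~\ref{thm:heavy}, followed by the auxiliary results they use.

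\section{Preliminaries}\label{sec:prelim}

\subsection{Finite-variance multivariate CARMA processes}

Let $L$ be a two-sided L\'evy process in $\R^m$. Except in Theorem~\ref{thm:heavy} and Lemma~\ref{lem:levy}, we assume $\E L_1=0$ and $\Cov(L_1)=I_m$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the $L^2$-norm of a function, and $\|\xi\|_2=(\E|\xi|^2)^{1/2}$. If $\xi=\int u\,dL$, we call $u$ the \emph{kernel} of $\xi$; then $\|\xi\|_2=\|u\|$. A random vector is \emph{linear in} a family of random vectors if its components lie in the closed linear span of their components. Constants $c,C>0$ may change from line to line, but never depend on the grid or on $\Delta$.

We consider the $\R^d$-valued process
\[
Y_t=\int_{-\infty}^t g(t-s)\,dL_s,\qquad g(t)=\mathbf Ce^{\mathbf At}\mathbf B\,\mathbf 1_{(0,\infty)}(t),
\]
with real matrices $\mathbf A,\mathbf B,\mathbf C$ of sizes $N\times N$, $N\times m$ and $d\times N$. These state space models are the multivariate CARMA processes \cite{SS12}. The transfer function is the Laplace transform of $g$,
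\[
G(z)=\mathbf C(zI-\mathbf A)^{-1}\mathbf B .
\]
Every real rational matrix that is strictly proper, i.e.\ vanishes at infinity, has this form. By a \emph{univariate} CARMA$(p,q)$ process we mean the case $d=m=1$ and $G=\sigma b/a$, where $\sigma>0$ and $a,b$ are coprime monic real polynomials of degrees $p>q$. The following is assumed throughout.

\begin{Assumption}\label{ass}
\begin{itemize}
\item[(i)] The eigenvalues of $\mathbf A$ have negative real parts.
\item[(ii)] The rows of $G$ satisfy $G_k(z)=z^{-r_k}(\ell_k+O(1/z))$ as $z\to\infty$, with integers $r_k\ge1$. For each $r$, the row vectors $\ell_k$ with $r_k=r$ are linearly independent.
\end{itemize}
\end{Assumption}

Part (ii) is only a choice of coordinates. Indeed, first delete components of $Y$ that are linear combinations of the others. The spaces $\{v\in\R^d:v^\top G(z)=O(z^{-r})\}$, $r\ge1$, then decrease from $\R^d$ to $\{0\}$. Choose a basis $v_1,\dots,v_d$ that contains a basis of each of them, and use $v_k^\top Y$ as the new components. They satisfy (ii), and no linear span of observations has changed. In the univariate case $r_1=p-q$.

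\subsection{Innovations of sampled CARMA processes}

A \emph{grid} is a locally finite set $\tau=\{\dots<t_j<t_{j+1}<\dots\}\subset\R$. It has \emph{mesh at most $\Delta$} if it meets every interval $(s,s+\Delta]$. Let $P_t$ be the orthogonal projection onto the closed span of the components of $Y_{t_j}$, $t_j\le t$, and define $P_{t-}$ likewise with $t_j<t$. The innovations and their covariance matrices are
\[
Z_j=Y_{t_j}-P_{t_j-}Y_{t_j},\qquad \Sigma_j=\Cov(Z_j).
\]
The rows of $g$ are analytic on $(0,\infty)$ and linearly independent, so $\Sigma_j\ge\int_0^\delta gg^\top>0$ for some $\delta>0$.

We shall weight the innovations with the help of the Ornstein--Uhlenbeck process $X_t=\int_{-\infty}^te^{-(t-s)}dL_s$. Our estimator is
\begin{equation}\label{eq:est}
\hat L_t=\sum_{0<t_j\le t}W_jZ_j,\qquad W_j=\E[X_{t_j}Z_j^\top]\,\Sigma_j^{-1}.
\end{equation}
Since $\E[Y_sX_t^\top]=e^{-(t-s)}G(1)$ for $s\le t$, the weights are determined by the autocovariance function of $Y$ and the single matrix $G(1)$. For instance, if $Z_j=\sum_{l\le j}\Phi_{jl}Y_{t_l}$ is a finite sum, then
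\[
W_j=G(1)^\top\Big(\sum_{l\le j}e^{-(t_j-t_l)}\Phi_{jl}\Big)^{\!\top}\Sigma_j^{-1}.
\]
The orders of the model do not enter. Put $\hat X_t=P_tX_t$ and $R_t=X_t-\hat X_t$.

\begin{prop}\label{prop:id}
For every grid and every $t\ge0$,
\begin{equation}\label{eq:id}
\hat L_t-L_t=R_0-R_t-\int_0^tR_s\,ds.
\end{equation}
On the grid $\Delta\Z$ the matrices $W_j=W_\Delta$ and $\Sigma_j=\Sigma_\Delta$ do not depend on $j$, and $V_\Delta=\Delta^{-1/2}W_\Delta\Sigma_\Delta^{1/2}$ satisfies
\begin{equation}\label{eq:V}
V_\Delta V_\Delta^\top=\frac{1-e^{-2\Delta}}{2\Delta}\big(I_m-2\Cov(R_0)\big).
\end{equation}
\end{prop}

\begin{proof}
For $s\le t$, the vector $X_t-e^{-(t-s)}X_s$ is orthogonal to the past of $Y$ up to time $s$. Hence $\hat X$ is right-continuous, solves $\hat X'=-\hat X$ between grid points, and jumps at $t_j$ by $(P_{t_j}-P_{t_j-})X_{t_j}=W_jZ_j$. Thus $\hat L_t=\hat X_t-\hat X_0+\int_0^t\hat X_s\,ds$. Subtracting $L_t=X_t-X_0+\int_0^tX_s\,ds$ gives \eqref{eq:id}.

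On $\Delta\Z$ all sequences are stationary, and the two summands in $\hat X_{j\Delta}=e^{-\Delta}\hat X_{(j-1)\Delta}+W_\Delta Z_j$ are orthogonal. Therefore $\Delta V_\Delta V_\Delta^\top=(1-e^{-2\Delta})\Cov(\hat X_0)$. Finally, $\Cov(\hat X_0)=\frac12I_m-\Cov(R_0)$.
\end{proof}

In the univariate case we write $\Sigma_\Delta=\sigma_\Delta^2$ and $\psi_\Delta(z)=\sum_{l\ge0}\psi_lz^l$, where $Y_{j\Delta}=\sum_{l\ge0}\psi_lZ_{j-l}$ is the Wold representation and $\psi_0=1$. The aliasing formula for the spectral density reads
\begin{equation}\label{eq:alias}
\Delta\sigma_\Delta^2|\psi_\Delta(e^{-i\omega\Delta})|^2=\sum_{n\in\Z}|G(i\omega+2\pi in/\Delta)|^2>0.
\end{equation}
The sampled sequence is an ARMA process \cite[Lemma 2.1]{BL09}, so $\psi_\Delta$ is rational, with no zeroes or poles in the closed unit disc. From $G(1)=\E[Y_0X_0]=\psi_\Delta(e^{-\Delta})\E[Z_0X_0]$ we obtain
\begin{equation}\label{eq:Vscalar}
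V_\Delta=\frac{G(1)}{\sqrt\Delta\,\sigma_\Delta\psi_\Delta(e^{-\Delta})}.
\end{equation}

The mesh of a grid will enter through an elementary inequality. Suppose a real function $v$ has $r$ distinct zeroes in an interval $I$ and $v^{(r)}\in L^2(I)$. By Rolle's theorem each $v^{(l)}$ with $l<r$ vanishes somewhere in $I$, and repeated integration gives
\begin{equation}\label{eq:rolle}
\|v^{(l)}\|_{L^2(I)}\le|I|^{r-l}\|v^{(r)}\|_{L^2(I)},\quad 0\le l<r.
\end{equation}

\section{Noise recovery}\label{sec:recovery}

By \eqref{eq:id}, recovering $L$ comes down to bounding the filtering error $R_t$. With a continuous record one would apply a left inverse of $G$ to $Y$. With samples, the $k$th component of $Y$ carries an aliasing error of order $\Delta^{r_k}$, which the left inverse amplifies near its poles. The rate will come from comparing the orders of these poles with the $r_k$.

Recovery from discrete data was first studied in \cite{BDY}. The closest multivariate result is that of Brockwell and Schlemm \cite{BS13}, who discretise an explicit inversion formula and bound the resulting error. They work with equidistant samples, known orders and finite moments. They also assume that the leading moving average coefficient has full rank, which places their models in the case $\gamma=1$ below. Sauri \cite{Sa} gives conditions for recovery from a continuous record, also for infinite variance. The convergence of discrete-time linear predictions to their continuous-time counterparts is studied by Marcet \cite{Ma91}, and Aalto \cite{Aa} proves rates for sampled Kalman filters in the presence of observation noise.

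\begin{defn}
The process $Y$ is \emph{invertible} if $\rank G(z)=m$ whenever $\Re z>0$.
\end{defn}

For the models of \cite{FF} this agrees with the definition given there. Let $Y$ be invertible, and consider the finite set of \emph{boundary zeroes}
\[
\cZ=\{\zeta\in i\R:\rank G(\zeta)<m\}\cup\{\infty\}.
\]
Let $S$ range over the sets of $m$ rows for which the submatrix $G_S$ has $\det G_S\not\equiv0$. Let $H^S$ be the $m\times d$ matrix that has $G_S^{-1}$ in the columns $S$ and zeroes elsewhere, so that $H^SG=I_m$. We write $H_k^S$ for its $k$th column, and $\ord_\zeta$ for the order of the pole at $\zeta$, which is $0$ if there is no pole. The \emph{recovery exponent} is
\begin{equation}\label{eq:gamma}
\gamma=\frac1\rho,\qquad
\rho=\max_{\zeta\in\cZ}\ \min_S\ \max_{1\le k\le d}\frac{\ord_\zeta H_k^S}{r_k}.
\end{equation}
Letting $z\to\infty$ in $\sum_kH^S_kG_k=I_m$ shows that $\ord_\infty H_k^S\ge r_k$ for some $k$. Hence $0<\gamma\le1$. If $d=m$, the only left inverse is $G^{-1}$.

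To express optimality we use the smallest error that a linear estimator can achieve with all samples, past and future:
\[
D_t(\tau)=\inf\big\{\E|\xi-L_t|^2:\ \xi\text{ is linear in }\{Y_s\}_{s\in\tau}\big\}.
\]
We can now state the main theorem, which is proved in the appendix.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold. If $Y$ is invertible, then the following statements are true.
\begin{itemize}
\item[(i)] For every $\Delta\in(0,1]$, every grid of mesh at most $\Delta$ and every $t\ge0$,
\[
\E|\hat L_t-L_t|^2\le C(1+t)^2\Delta^\gamma .
\]
\item[(ii)] On the grid $\Delta\Z$, for small $\Delta$, there is an $m\times d$ matrix $U_\Delta$ with $U_\Delta U_\Delta^\top=I_m$ such that the white noise $\bar L_j=\sqrt\Delta\,U_\Delta\Sigma_\Delta^{-1/2}Z_j$ satisfies
\[
\E\Big|\sum_{j=1}^{\lfloor t/\Delta\rfloor}\bar L_j-L_t\Big|^2\le C(1+t)^2\Delta^\gamma,\quad t\ge0 .
\]
In the univariate case $U_\Delta=1$, so this is the estimator in \eqref{eq:FF}.
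\item[(iii)] For every $T>0$ there is $c>0$ such that, for small $\Delta$,
\[
\sup_{0\le t\le T}D_t(\Delta\Z)\ge c\Delta^\gamma .
\]
If the Gaussian part of $L$ has a non-singular covariance matrix, this remains true when the infimum in $D_t$ is taken over all measurable functions of the samples.
\end{itemize}
If $Y$ is not invertible, then for every $t>0$ the vector $L_t$ has positive $L^2$-distance from the vectors linear in $\{Y_s\}_{s\le t}$. In particular, no estimator as in (i) or (ii) converges to $L_t$ in $L^2$.
\end{thm}

\begin{rem}\label{rem:main}
\begin{itemize}
\item[(i)] In the univariate case $\gamma=1$ if $b$ has no zero on the imaginary axis. Otherwise $\gamma=\min\{1,(p-q)/n\}$, where $n$ is the largest multiplicity of such a zero. Thus Theorem~\ref{thm:main} contains \cite[Theorem 3.2]{FF}.
\item[(ii)] If $\cZ=\{\infty\}$, then $\gamma=1$ if and only if $\ell_1,\dots,\ell_d$ span $\R^m$. Indeed, if the rows $\ell_k$, $k\in S$, form an invertible matrix $\ell_S$, then $G_S^{-1}=(\ell_S+O(1/z))^{-1}\diag(z^{r_k})$. Conversely, if $\ord_\infty H_k^S\le r_k$ for all $k$, then letting $z\to\infty$ in $\sum_kH^S_kG_k=I_m$ shows that the $\ell_k$ span. For $d=m$ this is the decoupling condition of Falb and Wolovich \cite{FW}.
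\item[(iii)] On irregular grids one cannot simply replace $\Delta$ by $t_j-t_{j-1}$ in \eqref{eq:FF}. Take a CAR$(2)$ process and the grid $\{0,\delta\}+\Delta\Z$, and let $\delta\downarrow0$ with $\Delta$ fixed. The terms belonging to the short gaps vanish. Each pair of points reveals the state $(Y,Y')$ in the limit, so the innovation at $j\Delta$ tends to $\int_{(j-1)\Delta}^{j\Delta}g(j\Delta-s)dL_s$. Since $g(s)\sim\sigma s$, the correlation of this integral with $L_{j\Delta}-L_{(j-1)\Delta}$ tends to $\sqrt3/2$ as $\Delta\downarrow0$. If $\delta$ decreases fast enough, the mean squared error therefore tends to $(2-\sqrt3)t$.
\end{itemize}
\end{rem}

The coefficients of our estimators depend only on $g$ and the grid. We can therefore apply the same filters when $L$ has no variance. For \eqref{eq:FF} this means that $Z_j$ is obtained from the samples by the filter $1/\psi_\Delta$.

\begin{thm}\label{thm:heavy}
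Let Assumption~\ref{ass} hold, let $\rank G(i\omega)=m$ for all $\omega\in\R$, and let $L$ be any L\'evy process in $\R^m$ with $\E\log^+|L_1|<\infty$. Fix $t,\kappa>0$. For each $\Delta$ let $\tau_\Delta$ be a grid of mesh at most $\Delta$, and let $\hat L_t$ be the estimator \eqref{eq:est} for the grid $\tau_\Delta\cap[-\kappa\log(1/\Delta),\infty)$. Then the following holds as $\Delta\downarrow0$.
\begin{itemize}
\item[(i)] If $Y$ is invertible, then $\hat L_t\to L_t$ in probability. If moreover $\kappa$ exceeds a constant depending only on $G$, then $\hat L_t-L_t=o_P(\Delta^{\gamma/2-\varepsilon})$ for every $\varepsilon>0$.
\item[(ii)] If $Y$ is univariate and invertible, then the estimator in \eqref{eq:FF} equals $L_t+O_P(\sqrt\Delta)$.
\item[(iii)] If $Y$ is not invertible and $v^\top L_1$ is non-constant for every $v\in\R^m\setminus\{0\}$, then neither estimator converges to $L_t$ in probability.
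\end{itemize}
\end{thm}

The estimator in (i) uses only finitely many observations. We close this section by showing that the exponent one of the univariate theory does not persist in dimension two.

\begin{example}[A bivariate process]\label{ex}
Let $1\le r\le n$ be integers, put $x=1/(1+z)$, and consider
\[
G=\begin{pmatrix}x^r&x^n\\ x^{r+1}&0\end{pmatrix},\qquad
G^{-1}=\begin{pmatrix}0&x^{-r-1}\\ x^{-n}&-x^{-n-1}\end{pmatrix}.
\]
Assumption~\ref{ass} holds with $r_1=r$ and $r_2=r+1$. The process is invertible and $\cZ=\{\infty\}$. The columns of $G^{-1}$ have poles of orders $n$ and $n+1$ at infinity, so
\[
\gamma=\min\Big\{\frac rn,\frac{r+1}{n+1}\Big\}=\frac rn .
\]
Hence every rational number in $(0,1]$ is a recovery exponent. The second noise component is visible only in the smooth process $Y^{(1)}-(1+\frac d{dt})Y^{(2)}$, and equidistant samples give the derivative in this expression with limited accuracy. This acts like a small observation noise, a setting in which fractional powers are familiar (cf.\ \cite{KS}).
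\end{example}

\section{High-frequency behaviour of the recovery error}\label{sec:error}

Example~\ref{ex} suggests that the loss for $\gamma<1$ is caused by the grid. We first record what no grid can beat.

\begin{prop}\label{prop:any}
If the grid $\tau$ has $n$ points in $[0,T]$, then
\[
\sup_{0\le t\le T}D_t(\tau)\ge\frac{T}{4(N+1)^2(n+1)} .
\]
\end{prop}

\begin{proof}
Some open interval $I\subset[0,T]$ of length $T/(n+1)$ contains no grid point. On $I$, each function $s\mapsto g(t_j-s)$ is either zero or equal to $\mathbf Ce^{\mathbf At_j}e^{-\mathbf As}\mathbf B$. For any scalar variable linear in the samples, the first entry of its kernel, restricted to $I$, therefore lies in a fixed space $E$ of dimension at most $N$.

Divide $I$ into $N+1$ equal intervals. Their normalised indicators are orthonormal, so their squared distances from $E$ sum to at least one. Hence the increment of the first component of $L$ over one of these intervals has squared distance at least $|I|/(N+1)^2$ from the span of the samples. By the triangle inequality, $D_t(\tau)$ is at least a quarter of this at one of the two endpoints.
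\end{proof}

This order is attained, whatever the value of $\gamma$, when there are no zeroes on the imaginary axis.

\begin{thm}\label{thm:design}
Suppose that $\rank G(z)=m$ whenever $\Re z\ge0$. There are constants $n_0$ and $C$ such that, for every $\Delta\in(0,1]$, some $\Delta$-periodic grid with at most $n_0$ points per period gives
\[
\E|\hat L_t-L_t|^2\le C(1+t)^2\Delta,\quad t\ge0 .
\]
\end{thm}

\begin{proof}
For a real polynomial row vector $Q$ such that $QG$ is strictly proper, let $Y^Q$ be the process with transfer function $QG$. We claim that if $\deg Q\le l$, then $Y_0^Q$ can be approximated arbitrarily well in $L^2$ by linear combinations of values of $Y$ at no more than $2^{l+1}-1$ non-positive times.

This is clear for $l=0$. For $l\ge1$ write $Q(z)=Q(0)+zQ_1(z)$. Then $zQ_1G$ is strictly proper, so $Y^{Q_1}$ is differentiable in mean square and
\[
Y_0^Q=Q(0)Y_0+\lim_{\delta\downarrow0}\delta^{-1}\big(Y_0^{Q_1}-Y_{-\delta}^{Q_1}\big).
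\]
Fix a small $\delta$, and then approximate $Y_0^{Q_1}$ and $Y_{-\delta}^{Q_1}$ by the induction hypothesis and stationarity. This uses at most $1+2(2^l-1)$ times and proves the claim.

Fix any $S$, and let $\Pi$ be the polynomial part of $H^S(z)/z$. Then $\Pi G=z^{-1}I_m+O(z^{-2})$. Let $\tilde G$ consist of the rows of $G$ and of $\Pi G$, and let $\tilde Y$ be the corresponding process. The matrix $\tilde G(z)$ has rank $m$ for $\Re z\ge0$, and so has $\lim_{z\to\infty}z\tilde G(z)$. Both properties survive the passage to the coordinates of Assumption~\ref{ass}(ii). By Remark~\ref{rem:main}(ii), the exponent of $\tilde Y$ is one. Proposition~\ref{prop:filter}(i) thus gives a finite linear combination of the $\tilde Y_{j\Delta}$, $j\le0$, within $L^2$-distance $C\sqrt\Delta$ of $X_0$.

Apply the claim to the $m$ rows of $\Pi$, so accurately that substituting the shifted approximations changes this combination by at most $\sqrt\Delta$. Let $F\subset(-\infty,0]$ consist of $0$ and the times used. It has at most $n_0=m2^{\deg\Pi+1}$ elements. On the grid $F+\Delta\Z$ we get $\|R_0\|_2\le C\sqrt\Delta$, and by periodicity the same bound holds for every $R_{j\Delta}$. For $j=\lfloor t/\Delta\rfloor$ it follows that
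\[
\|R_t\|_2\le\|X_t-X_{j\Delta}\|_2+\|R_{j\Delta}\|_2\le C\sqrt\Delta .
\]
Now use \eqref{eq:id}.
\end{proof}

For the rest of this section, $Y$ is a univariate CARMA$(p,q)$ process, all zeroes of $b$ have negative real parts, and $r=p-q$. We first show that $R_t$ depends essentially on the noise just before time $t$. The proof adapts the exponential weight method of Combes and Thomas \cite{CT}.

\begin{lem}\label{lem:local}
There is $\beta>0$ with the following property. For every $\delta>0$, all sufficiently small $\Delta$, every grid of mesh at most $\Delta$ and every $t$, the kernel $u$ of $R_t$ satisfies
\[
\int_{-\infty}^te^{2\beta(t-s)}u(s)^2ds\le C\Delta,\qquad
\int_{-\infty}^{t-\delta}e^{2\beta(t-s)}u(s)^2ds\le C_\delta\Delta^{3/2}.
\]
\end{lem}

\begin{proof}
After translating the grid we may take $t=0$. All functions and norms are considered on $(-\infty,0]$. The strictly proper parts of $1/G(z)$ and $1/((1+z)G(z))$ are Laplace transforms of functions $f$ and $f_1$ with $|f(s)|+|f_1(s)|\le Ce^{-2\beta s}$ for some $\beta>0$. For $v$ in the $L^2$-Sobolev space of order $r$, let
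\[
\mathcal Dv=\sigma^{-1}v^{(r)}+\sum_{l<r}d_lv^{(l)}+f*v
\]
be the causal operator with transfer function $1/G$. It is the inverse of convolution with $g$. The function $y=g*u$ vanishes at the grid points $t_j\le0$, because $y(t_j)=\E[Y_{t_j}R_0]$.

For $\alpha\in(0,1)$ let $w(s)=1/(e^{\beta s}+\alpha)$. This weight is bounded, and it satisfies $|w'|\le\beta w$ and $|w^{(l)}|\le C_lw$ uniformly in $\alpha$. Suppose $v$ vanishes on the grid. Applying \eqref{eq:rolle} on intervals of length $r\Delta$, and then Young's inequality to $f*v$, gives
\begin{equation}\label{eq:weighted}
\sum_{l<r}\|w^{\pm1}v^{(l)}\|+\|w^{\pm1}(\sigma\mathcal Dv-v^{(r)})\|\le C\Delta\|w^{\pm1}v^{(r)}\| .
\end{equation}
For $v=y$ and small $\Delta$, this yields $\|wy^{(r)}\|\le C\|wu\|$.

Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $(-\infty,-\delta]$ and to $0$ on $[-\delta/2,0]$. Put $v=\chi w^2y$, which again vanishes on the grid. Leibniz' rule and \eqref{eq:weighted} for $y$ give $\|w^{-1}(v^{(r)}-\chi w^2y^{(r)})\|\le C_\delta\Delta\|wu\|$. Combining this with \eqref{eq:weighted} for $y$ and for $v$, we obtain
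\begin{equation}\label{eq:comm}
\|w^{-1}v\|+\|w^{-1}(\mathcal Dv-\chi w^2u)\|\le C_\delta\Delta\|wu\| .
\end{equation}
Since $g*\mathcal Dv=v$ vanishes on the grid, $\int_{-\infty}^0\mathcal Dv\,dL$ is orthogonal to $\hat X_0$. Since $v$ also vanishes near $0$, we get
\[
\int_{-\infty}^0u\,\mathcal Dv=\int_{-\infty}^0e^s\mathcal Dv(s)\,ds=(f_1*v)(0).
\]
The right-hand side has modulus at most $C\|w^{-1}v\|$, because $w(s)\le e^{\beta|s|}$. By \eqref{eq:comm},
\begin{equation}\label{eq:chi}
\int\chi w^2u^2\le C_\delta\Delta\big(\|wu\|+\|wu\|^2\big).
\end{equation}
On the other hand, $\int(1-\chi)w^2u^2\le e^{2\beta\delta}\|u\|^2\le C_\delta\Delta$ by Proposition~\ref{prop:filter}(i). Adding the two bounds for $\delta=1$ shows that $\|wu\|^2\le C\Delta$ for small $\Delta$. Then \eqref{eq:chi} is at most $C_\delta\Delta^{3/2}$. Let $\alpha\downarrow0$ to conclude.
\end{proof}

The constant below comes from the classical Euler--Frobenius factorisation (see \cite{Sch}): there are $\eta_1,\dots,\eta_{r-1}\in(0,1)$, depending only on $r$, such that
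\begin{equation}\label{eq:EF}
\sum_{n\in\Z}\frac{|1-e^{-i\theta}|^{2r}}{(\theta+2\pi n)^{2r}}=\prod_{k=1}^{r-1}\frac{|1+\eta_ke^{-i\theta}|^2}{(1+\eta_k)^2},\quad\theta\notin2\pi\Z .
\end{equation}
These are the limits of the coefficients $\eta(\xi_k)$ in \cite[Proposition 2.2]{FF}.

\begin{thm}\label{thm:const}
For every $t>0$, as $\Delta\downarrow0$,
\[
\E\Big[\frac{\sqrt\Delta}{\sigma_\Delta}\sum_{j=1}^{\lfloor t/\Delta\rfloor}Z_j-L_t\Big]^2
=\big(t-\lfloor t/\Delta\rfloor\Delta\big)+c_r\Delta+o(\Delta),
\qquad c_r=\sum_{k=1}^{r-1}\frac{1-\eta_k}{1+\eta_k}.
\]
\end{thm}

\begin{proof}
Put $t'=\lfloor t/\Delta\rfloor\Delta$. The increment $L_t-L_{t'}$ is orthogonal to the rest of the error and contributes $t-t'$. The estimator equals $V_\Delta^{-1}\hat L_{t'}$. By \eqref{eq:V}, \eqref{eq:Vscalar} and Proposition~\ref{prop:filter}(i) we have $V_\Delta=1+O(\Delta)$. Up to a term of $L^2$-norm $O(\Delta)$, the rest of the error is therefore $R_0-R_{t'}-\int_0^{t'}R_s\,ds$.

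By Lemma~\ref{lem:local}, $|\E[R_sR_{s'}]|$ is always at most $C\Delta$, and at most $C_\delta\Delta^{5/4}$ if $|s-s'|\ge\delta$. As $\delta$ is arbitrary, the second moment of the rest of the error is $2\E R_0^2+o(\Delta)$. Equation~\eqref{eq:V} gives $-\log V_\Delta^2=\Delta+2\E R_0^2+O(\Delta^2)$. It remains to show that
\begin{equation}\label{eq:goal}
-\Delta^{-1}\log V_\Delta^2\to1+c_r .
\end{equation}

The functions $\log|G(z)|$ and $\log|\psi_\Delta(e^{-z\Delta})|$ on the right half-plane are the Poisson integrals of their boundary values. Evaluate them at $z=1$, use \eqref{eq:alias} and \eqref{eq:Vscalar}, and substitute $\theta=\omega\Delta$. This gives
\[
-\frac{\log V_\Delta^2}{\Delta}=\frac1\pi\int_\R\frac{\log(1+A_\Delta(\theta))}{\Delta^2+\theta^2}\,d\theta,\qquad
A_\Delta(\theta)=\sum_{n\ne0}\frac{|G(i(\theta+2\pi n)/\Delta)|^2}{|G(i\theta/\Delta)|^2}.
\]
The function $(1+\omega^2)^r|G(i\omega)|^2$ is bounded above and away from zero, so
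\[
A_\Delta(\theta)\le C(\Delta^2+\theta^2)^r\sum_{n\ne0}(\theta+2\pi n)^{-2r}.
\]
The integrand is thus bounded by a constant for $|\theta|\le\pi$, and by the integrable function $\theta^{-2}\log(1+C\theta^{2r}/\sin^{2r}(\theta/2))$ for $|\theta|>\pi$. By \eqref{eq:EF}, $1+A_\Delta(\theta)\to|F(i\theta)|^2$ almost everywhere, where
\[
F(z)=\Big(\frac z{1-e^{-z}}\Big)^r\prod_{k=1}^{r-1}\frac{1+\eta_ke^{-z}}{1+\eta_k}.
\]
By dominated convergence, the limit in \eqref{eq:goal} is $\pi^{-1}\int\theta^{-2}\log|F(i\theta)|^2d\theta$.

The functions $z$, $1-e^{-z}$ and $1+\eta_ke^{-z}$ have positive real part on the right half-plane and so are outer. Consequently
\[
\frac{2\log F(x)}x=\frac1\pi\int_\R\frac{\log|F(i\theta)|^2}{x^2+\theta^2}\,d\theta,\quad x>0 .
\]
Since $|F(i\theta)|\ge1$ and $F(0)=1$, monotone convergence as $x\downarrow0$ identifies the limit in \eqref{eq:goal} as $2F'(0)=r-2\sum_k\eta_k/(1+\eta_k)=1+c_r$.
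\end{proof}

The constant depends neither on the coefficients of the model nor on the law of $L$. For instance, $c_1=0$, and $\eta_1=2-\sqrt3$ for $r=2$ gives $c_2=1/\sqrt3$.

\appendix
\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:heavy} and auxiliary results}

We first prove the two theorems. The auxiliary results that follow do not depend on them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Combine \eqref{eq:id} with Proposition~\ref{prop:filter}(i).

\smallskip
(ii) By \eqref{eq:V} and Proposition~\ref{prop:filter}(i), $V_\Delta V_\Delta^\top=I_m+O(\Delta^\gamma)$. For small $\Delta$ put $U_\Delta=(V_\Delta V_\Delta^\top)^{-1/2}V_\Delta$. Then $U_\Delta U_\Delta^\top=I_m$ and
\[
\sum_{j=1}^{\lfloor t/\Delta\rfloor}\bar L_j=(V_\Delta V_\Delta^\top)^{-1/2}\hat L_t=\big(I_m+O(\Delta^\gamma)\big)\hat L_t .
\]
The bound now follows from (i), which also gives $\|\hat L_t\|_2\le C(1+t)$. In the univariate case, $a$ and $b$ are monic and have no zero in $(0,\infty)$, so $G(1)>0$. Also $\psi_\Delta(e^{-\Delta})>0$, because $\psi_\Delta(0)=1$ and $\psi_\Delta$ has no zero in the unit disc. By \eqref{eq:Vscalar}, $V_\Delta>0$ and $U_\Delta=1$.

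\smallskip
(iii) For $\gamma=1$ the bound follows from Proposition~\ref{prop:any}, so let $\gamma<1$. We argue frequency by frequency, as is usual for shift-invariant spaces \cite{BDR}. Let $\zeta\in\cZ$ attain the maximum in \eqref{eq:gamma}, and put $\phi_t(\omega)=\int_0^te^{i\omega s}ds$. Fix $t\in(0,T]$. If $\zeta=i\omega_0$ is finite, choose $t$ so that $\phi_t(\omega_0)\ne0$.

It suffices to consider finite sums $\xi=\sum_jQ_jY_{j\Delta}$. With $Q(\omega)=\sum_jQ_je^{i\omega j\Delta}$, Plancherel's theorem gives
\[
2\pi\,\E|\xi-L_t|^2=\int_\R|Q(\omega)G(i\omega)-\phi_t(\omega)I_m|^2d\omega .
\]
For $|\omega|>\pi/\Delta$ the integrand is at least $\frac12|Q(\omega)G(i\omega)|^2-4m/\omega^2$. Put $\Lambda=\diag(\Delta^{r_k})$. Since $Q$ has period $2\pi/\Delta$, Lemma~\ref{lem:alias}, applied to each row of $Q$, yields
\begin{equation}\label{eq:fold}
2\pi\,\E|\xi-L_t|^2\ge\int_{-\pi/\Delta}^{\pi/\Delta}\Big(|QG-\phi_tI_m|^2+c|Q\Lambda|^2\Big)d\omega-C\Delta .
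\end{equation}

Define $\epsilon_\zeta(\omega)=|i\omega-\zeta|$ for finite $\zeta$, and $\epsilon_\infty(\omega)=1/|\omega|$. Let $h=\Delta^\gamma$ and $J=\{\omega:h\le\epsilon_\zeta(\omega)\le2h\}$. For small $\Delta$ we have $J\subset[-\pi/\Delta,\pi/\Delta]$. On $J$,
\[
\Delta^{-r_k}=h^{-\rho r_k}\le C\epsilon_\zeta(\omega)^{-\rho r_k}.
\]
For $\omega\in J$, Lemma~\ref{lem:inverse}(ii) therefore provides a unit vector $v$ with $|\Lambda^{-1}G(i\omega)v|\le C$. Hence
\[
|\phi_t|\le|(QG-\phi_tI_m)v|+|Q\Lambda|\,|\Lambda^{-1}Gv|\le|QG-\phi_tI_m|+C|Q\Lambda| .
\]
So the integrand in \eqref{eq:fold} is at least $c|\phi_t|^2$ on $J$, whatever $Q$ is. If $\zeta=i\omega_0$, then $\int_J|\phi_t|^2\sim2h|\phi_t(\omega_0)|^2$. If $\zeta=\infty$, then
\[
\int_J|\phi_t|^2=4\int_{1/(2h)}^{1/h}\frac{1-\cos\omega t}{\omega^2}\,d\omega=4h+O(h^2).
\]
In both cases $D_t(\Delta\Z)\ge c\Delta^\gamma-C\Delta$. This proves the bound, as $\gamma<1$.

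Now let $L=L^c+L^d$, where $L^c$ is a Brownian motion with covariance matrix $\Gamma>0$, independent of $L^d$. Revealing $L^d$ can only reduce the smallest error of a measurable estimator. What remains is to estimate $L_t^c$ from the samples of $\int g(\cdot-s)dL^c_s$. This problem is Gaussian, so its optimal estimator is linear. An error kernel $u$ now gives the error $\|u\Gamma^{1/2}\|^2\ge\lambda_{\min}(\Gamma)\|u\|^2$. Every measurable estimator thus has error at least $\lambda_{\min}(\Gamma)D_t(\Delta\Z)$.

\smallskip
Finally, suppose $G(z_0)v=0$ with $\Re z_0>0$ and $v\in\C^m\setminus\{0\}$. Put $\vartheta=\int_{-\infty}^te^{z_0s}v^\top dL_s$. Then
\begin{equation}\label{eq:orth}
\E[Y_s\vartheta]=e^{z_0s}G(z_0)v=0\quad(s\le t),\qquad \E[L_t\vartheta]=\frac{e^{z_0t}-1}{z_0}\,v\ne0 .
\end{equation}
The last assertion of the theorem follows from the Cauchy--Schwarz inequality.
\end{proof}

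\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
For $\beta>0$ write $\|u\|_{(\beta)}=\|e^{\beta|\cdot|}u\|$.

(i) Let $M=\kappa\log(1/\Delta)$. The estimator is a finite linear combination of the $Y_{t_j}$ with $-M\le t_j\le t$. Hence $\hat L_t-L_t=\int u_\Delta\,dL$, where $u_\Delta$ vanishes on $(t,\infty)$ and does not depend on the law of $L$. Applying \eqref{eq:id} and Proposition~\ref{prop:filter}(ii) to a standard Brownian motion gives $\|u_\Delta\|\le C\Delta^{\gamma_\kappa/2}$.

For $s>0$ we have $u_\Delta(-M-s)=\mathbf Qe^{\mathbf As}\mathbf B$ for some matrix $\mathbf Q$. Such functions form a fixed finite-dimensional space. On this space the norms $\|\cdot\|$ and $\|\cdot\|_{(\beta)}$ are equivalent for all small $\beta$. Thus
\[
\|u_\Delta\|_{(\beta)}\le C_\beta e^{\beta M}\|u_\Delta\|\le C_\beta\Delta^{\gamma_\kappa/2-\kappa\beta}.
\]
Choose $\beta<\varepsilon/\kappa$. Lemma~\ref{lem:levy}(i) then gives $\hat L_t-L_t=o_P(\Delta^{\gamma_\kappa/2-\varepsilon})$. Both claims follow, since $\gamma_\kappa>0$ for all $\kappa$ and $\gamma_\kappa=\gamma$ for large $\kappa$.

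(ii) The coefficients of $1/\psi_\Delta$ decay geometrically. For fixed $\Delta$, the series of kernels defining $Z_j$ therefore converges in $\|\cdot\|_{(\beta')}$ for some $\beta'>0$. By Lemma~\ref{lem:levy}(i), the error of the estimator is $\int u_\Delta\,dL$ with the same kernel as for finite variance. This is the kernel of
\[
V_\Delta^{-1}(\hat L_t-L_t)+(V_\Delta^{-1}-1)L_t ,
\]
where $\hat L_t$ now refers to the grid $\Delta\Z$ and $V_\Delta=1+O(\Delta)$. By \eqref{eq:id} and Lemma~\ref{lem:local}, $\|u_\Delta\|_{(\beta)}\le C\sqrt\Delta$ for a fixed $\beta>0$. Lemma~\ref{lem:levy}(i) shows that $\varepsilon_n\Delta_n^{-1/2}\int u_{\Delta_n}dL\to0$ in probability for all null sequences $\varepsilon_n$ and $\Delta_n$. This is the asserted tightness.

(iii) For either estimator the error is again $\int u_\Delta\,dL$, with the kernel of the finite-variance case. These kernels are bounded in $L^2$. For $\hat L_t$ this follows from \eqref{eq:id} and $\|R_s\|_2\le\|X_0\|_2$, and for \eqref{eq:FF} from the orthogonality of the innovations. If the error tended to zero in probability, then $u_\Delta\to0$ in measure by Lemma~\ref{lem:levy}(ii), and hence weakly in $L^2$. But by \eqref{eq:orth},
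\[
\int_{-\infty}^tu_\Delta(s)\,v\,e^{z_0s}ds=-\frac{e^{z_0t}-1}{z_0}\,v\ne0
\]
for all $\Delta$, which is a contradiction.
\end{proof}

The next proposition is the basic upper bound. Estimating an approximation error through functions that vanish at the sampling points is a standard device in optimal recovery (see, e.g., \cite{Ri}).

\begin{prop}\label{prop:filter}
Let $Y$ be invertible and let $\tau$ have mesh at most $\Delta\le1$.
\begin{itemize}
\item[(i)] For all $t\in\R$ we have $\E|R_t|^2\le C\Delta^\gamma$.
\item[(ii)] Suppose $\cZ=\{\infty\}$, fix $\kappa>0$, and replace $\tau$ by $\tau\cap[-\kappa\log(1/\Delta),\infty)$. Then $\E|R_t|^2\le C\Delta^{\gamma_\kappa}$ for all $t\ge0$ and small $\Delta$. Here $\gamma_\kappa=\min\{\gamma,c_0\kappa\}$, and $c_0>0$ depends only on $G$.
\end{itemize}
\end{prop}

\begin{proof}
(i) After translating the grid we may take $t=0$. Write the $l$th component of $R_0$ as $\int u^\top dL$, where $u$ takes values in $\R^m$ and vanishes on $(0,\infty)$. Put $y=g*u$. This component is orthogonal to the observations up to time $0$, so
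\begin{equation}\label{eq:dual}
y(t_j)=0\quad(t_j\le0),\qquad \|u\|^2=\int_{-\infty}^0e^su_l(s)\,ds .
\end{equation}
The function $(1+|\omega|^{r_k})|G_k(i\omega)|$ is bounded, so $\|y_k\|+\|y_k^{(r_k)}\|\le C\|u\|$. Every half-open interval of length $r_k\Delta$ contains at least $r_k$ grid points. Summing the squares of \eqref{eq:rolle} over such intervals gives
\begin{equation}\label{eq:small}
\|y_k\|_{L^2(-\infty,0)}\le C\Delta^{r_k}\|u\| .
\end{equation}

Let $H$ be the left inverse from Lemma~\ref{lem:inverse}(i), and fix an integer $K\ge\rho\max_kr_k$. For $h\in(0,1]$ we remove the boundary poles of $H$ with the multiplier
\[
\mu_h(z)=(1+hz)^{-K}\prod_{\zeta\in\cZ\setminus\{\infty\}}\Big(\frac{z-\zeta}{z-\zeta+h}\Big)^K .
\]
The functions $\mu_hH/(1+z)$ and $(1-\mu_h)/(1+z)$ are strictly proper and have no pole with $\Re z\ge0$. They are therefore Laplace transforms of exponentially decaying, possibly complex, functions $f_h$ and $e_h$ on $(0,\infty)$. From $HG=I_m$ we obtain
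\begin{equation}\label{eq:split}
\int_{-\infty}^0e^su(s)\,ds=(f_h*y)(0)+(e_h*u)(0).
\end{equation}

Let $\epsilon_\zeta$ be as in the proof of Theorem~\ref{thm:main}, and put $\epsilon=\min\{1,\min_{\zeta\in\cZ}\epsilon_\zeta\}$. At $z=i\omega$, each of the $K$ factors of $\mu_h$ belonging to a point $\zeta\in\cZ$ has modulus $\epsilon_\zeta(\epsilon_\zeta^2+h^2)^{-1/2}$ and distance $h(\epsilon_\zeta^2+h^2)^{-1/2}$ from $1$. Moreover $|H_k(i\omega)|\le C\epsilon^{-\rho r_k}$. Hence, on the imaginary axis,
\[
|1-\mu_h|\le\frac{Ch}{\epsilon+h},\qquad|\mu_hH_k|\le\frac C{(\epsilon+h)^{\rho r_k}} .
\]
The set $\{\epsilon\le x\}$ has measure at most $Cx$ with respect to $d\omega/(1+\omega^2)$. So for $\lambda\ge2$,
\[
\int_\R(\epsilon+h)^{-\lambda}\frac{d\omega}{1+\omega^2}\le C\lambda\int_0^\infty\frac{x\,dx}{(x+h)^{\lambda+1}}\le Ch^{1-\lambda}.
\]
By Plancherel's theorem, $\|e_h\|\le Ch^{1/2}$, and the $k$th column of $f_h$ has norm at most $Ch^{1/2-\rho r_k}$. Combining \eqref{eq:dual}, \eqref{eq:small} and \eqref{eq:split}, we find
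\begin{equation}\label{eq:balance}
\|u\|\le Ch^{1/2}\Big(1+\sum_k(\Delta h^{-\rho})^{r_k}\Big).
\end{equation}
The choice $h=\Delta^\gamma$ proves (i).

(ii) Put $M=\kappa\log(1/\Delta)$. After the translation, the grid is unaffected by the truncation on $[-M,0]$. For small $\Delta$, divide this interval into pieces with lengths between $r_k\Delta$ and $2r_k\Delta$. This gives \eqref{eq:small} on $(-M,0)$.

Choose $\beta\in(0,\frac12)$ such that $H$ has no finite pole with $\Re z\ge-\beta$. On that half-plane $|H(z)|\le C|1+z|^K$ and $|1+hz|\ge h|1+z|$, so $\|e^{\beta\cdot}f_h\|\le Ch^{-K}$. Since $\|y\|\le C\|u\|$, the values of $y$ on $(-\infty,-M)$ add at most $Ch^{-K}\Delta^{\kappa\beta}$ to the right-hand side of \eqref{eq:balance}. Now take $c_0=\beta/(K+\frac12)$ and $h=\Delta^{\gamma_\kappa}$.
\end{proof}

The following lemma explains why the same number $\rho$ governs both bounds.

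\begin{lem}\label{lem:inverse}
Let $Y$ be invertible.
\begin{itemize}
\item[(i)] There is a complex rational matrix $H$ with $HG=I_m$ that has no pole in $\{\Re z\ge0\}\setminus\cZ$ and whose columns satisfy $\ord_\zeta H_k\le\rho r_k$ for all $\zeta\in\cZ$.
\item[(ii)] Let $\zeta$ attain the maximum in \eqref{eq:gamma}. Whenever $\epsilon=\epsilon_\zeta(\omega)>0$ is small enough, there is a unit vector $v\in\C^m$ with $|\diag(\epsilon^{-\rho r_k})G(i\omega)v|\le C$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $\mathcal P$ be the finite set consisting of $\cZ$ and all poles of the matrices $H^S$ with $\Re z\ge0$. For $\zeta\in\cZ$ let $S(\zeta)$ attain the minimum in \eqref{eq:gamma}. For $\zeta\in\mathcal P\setminus\cZ$ choose $S(\zeta)$ with $\det G_{S(\zeta)}(\zeta)\ne0$. Let $n$ exceed the orders of all poles of the $H^S$.

In the variable $x=1/(1+z)$, the points $\zeta\in\mathcal P$ become distinct finite points $x_\zeta$. The polynomials $\prod_{\zeta'\ne\zeta}(x-x_{\zeta'})^n$, $\zeta\in\mathcal P$, have no common zero. By B\'ezout's identity they have polynomial multiples $\chi_\zeta$ with $\sum_\zeta\chi_\zeta=1$. Put
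\[
H=\sum_{\zeta\in\mathcal P}\chi_\zeta(x)H^{S(\zeta)}.
\]
Then $HG=I_m$, and $H$ has no pole in $\{\Re z\ge0\}\setminus\mathcal P$. At $\zeta\in\mathcal P$ all terms with $\zeta'\ne\zeta$ are regular, so $\ord_\zeta H_k\le\ord_\zeta H_k^{S(\zeta)}$. This proves (i).

(ii) Put $F=\diag(\epsilon^{-\rho r_k})G(i\omega)$, which has rank $m$ for small $\epsilon$. Choose $S$ to maximise $|\det F_S|$. By Cramer's rule, all entries of $FF_S^{-1}$ have modulus at most one. The columns of $F_S^{-1}$ are $\epsilon^{\rho r_k}H_k^S(i\omega)$, $k\in S$. By the choice of $\zeta$, we have $\ord_\zeta H_k^S\ge\rho r_k$ for some $k\in S$. The corresponding column has norm at least $c$, uniformly over the finitely many $S$. Normalising it gives a unit vector $v$ with $|Fv|\le\sqrt d/c$.
\end{proof}

\begin{lem}\label{lem:alias}
For small $\Delta$, all $|\omega|\le\pi/\Delta$ and all $v\in\C^d$,
\[
\sum_{n\ne0}|v^\top G(i\omega+2\pi in/\Delta)|^2\ge c\sum_{k=1}^d\Delta^{2r_k}|v_k|^2 .
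\]
\end{lem}

\begin{proof}
Put $\alpha_k=\Delta^{r_k}v_k$ and assume $|\alpha|=1$. Let $\bar r=\max_kr_k$, $\theta=\omega\Delta$ and $x_n=1/(i(\theta+2\pi n))$. For $1\le n\le\bar r$ we have, uniformly in $\alpha$ and $\theta$,
\[
v^\top G(i\omega+2\pi in/\Delta)=p_\alpha(x_n)+O(\Delta),\qquad p_\alpha(x)=\sum_k\alpha_kx^{r_k}\ell_k .
\]
By Assumption~\ref{ass}(ii), $p_\alpha$ is a non-zero vector polynomial of degree at most $\bar r$. It vanishes at $0$, so it cannot also vanish at all of $x_1,\dots,x_{\bar r}$. Hence the continuous function $\sum_{n=1}^{\bar r}|p_\alpha(x_n)|^2$ has a positive minimum on the compact set $\{|\alpha|=1,\ |\theta|\le\pi\}$.
\end{proof}

\begin{lem}\label{lem:levy}
Let $L$ be a L\'evy process in $\R^m$ with $\E\log^+|L_1|<\infty$.
\begin{itemize}
\item[(i)] Fix $\beta>0$. The integral $\int u\,dL$ exists if $\|u\|_{(\beta)}<\infty$. If $\|u_n\|_{(\beta)}\to0$, then $\int u_n\,dL\to0$ in probability.
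\item[(ii)] Suppose $v^\top L_1$ is non-constant for all $v\in\R^m\setminus\{0\}$. If $\int u_n\,dL\to0$ in probability, then $u_n\to0$ in Lebesgue measure.
\end{itemize}
\end{lem}

\begin{proof}
Let $\Gamma$ be the Gaussian covariance matrix and $\nu$ the L\'evy measure of $L$.

(i) We use the L\'evy--It\^o decomposition. The drift contributes at most $C\int|u|\le C\|u\|_{(\beta)}$. The Gaussian part and the compensated jumps of size at most one contribute at most $C\|u\|$ in $L^2$. The jumps $(s,x)$ with $1<|x|\le e^{\beta|s|/2}$ contribute in $L^1$ at most
\[
\nu(|x|>1)\int|u(s)|e^{\beta|s|/2}ds\le C\|u\|_{(\beta)} .
\]
The remaining jumps lie in $E=\{(s,x):|x|>e^{\beta|s|/2}\}$. By the logarithmic moment, $E$ has finite $ds\,\nu(dx)$-measure, so their contribution $\xi_n$ is a finite sum. It satisfies
\[
\E\min\{1,|\xi_n|\}\le\iint_E\min\{1,|u_n(s)||x|\}\,ds\,\nu(dx).
\]
The integrand is bounded and tends to zero in measure on $E$, so the integral tends to zero.

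(ii) It suffices to treat one row, which we write as $u_n^\top$. The quantity
\[
-\log\Big|\E e^{i\theta\int u_n^\top dL}\Big|=\int\Big[\frac{\theta^2}2u_n^\top\Gamma u_n+\int\big(1-\cos(\theta u_n^\top x)\big)\nu(dx)\Big]ds
\]
tends to zero uniformly in $\theta\in[0,1]$. Integrate over $\theta$ and use $1-\sin(y)/y\ge c\min\{1,y^2\}$. This gives $\int\Xi(u_n(s))\,ds\to0$, where
\[
\Xi(v)=v^\top\Gamma v+\int\min\{1,(v^\top x)^2\}\,\nu(dx).
\]
The function $\Xi$ is continuous and non-decreasing along rays. By the hypothesis it is positive for $v\ne0$. Hence $\inf_{|v|\ge\varepsilon}\Xi(v)>0$ for every $\varepsilon>0$, and the claim follows.
\end{proof}

\end{document}
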